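\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\gon}{\textsc{Gon}\xspace}
\newcommand{\mrg}{\textsc{MRG}\xspace}
\newcommand{\rep}{\textsc{Repair}\xspace}

\title{Round Lower Bounds for Incremental $k$-Center Clustering\\ with a Distance Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonzalez's algorithm lists $k$ input points so that, for every $j\le k$, the first $j$ are a $2$-approximation for $j$-center. This holds even against the continuous optimum, whose centers need not be input points. The parallel version of McClintock and Wirth gives the same guarantee with factor $4$, in two MapReduce rounds. We determine how quickly further rounds can close the gap.

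We consider randomized algorithms that see a general metric through a distance oracle, evaluate $o(n^2)$ distances, and return input points. Against the continuous optimum, and for $k$ large in terms of $\eps$, factor $2+\eps$ on every prefix takes $(2+o(1))\,\eps^{-1}\ln(1/\eps)$ rounds: we prove a lower bound and give a matching MapReduce algorithm. Factor exactly $2$ takes $\Omega(\sqrt k)$ rounds. Against the discrete optimum, we prove that $\Omega(\min\{1/\eps,\log k\})$ rounds are needed when the list must extend a given partial run of Gonzalez's algorithm.
\end{abstract}

\paragraph*{Keywords} Incremental clustering, $k$-center, parallel algorithms, lower bounds.

\section{Introduction}

The greedy algorithm of Gonzalez~\cite{Gon}, which we call \gon, starts from any point and repeatedly adds the point farthest from those already chosen. One run answers the $j$-center problem for every $j\le k$, and more centers can be added without moving the old ones. This matters when the right number of clusters is not known beforehand.

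McClintock and Wirth~\cite{MW} describe \gon as inherently sequential, and parallelize it at the cost of doubling its approximation factor. For a single value of $k$, that cost can be avoided in a constant number of rounds~\cite{IM,HZ}. We show that the full guarantee of \gon, for all prefixes at once, does require many rounds.

\subsection{Incremental clustering}

Let $(V,d)$ be a metric space on $n>k$ points. For $P,Q\subseteq V$, write $R_Q(P)=\max_{v\in Q}d(v,P)$, and $R(P)=R_V(P)$. For a list $p_1,p_2,\ldots$ of points, $P_j$ denotes the first $j$ of them.

There are two standard benchmarks. The \emph{discrete optimum} $\OPT_j$ is the least value of $R(P)$ over sets of at most $j$ input points. The \emph{continuous optimum} allows centers anywhere in a surrounding metric space. It is always at least
\[
\OPT^*_j=\tfrac12\min\{\Delta: V\text{ can be partitioned into at most $j$ parts of diameter at most }\Delta\}.
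\]
In $\ell_\infty$ it equals $\OPT^*_j$, as we can serve each part from the middle of its bounding box. Every finite metric embeds isometrically in $\ell_\infty$, so for worst-case bounds we take $\OPT^*_j$ as the continuous optimum.

\begin{definition}[\textsc{Incremental $k$-Center}]
Output a list $p_1,\ldots,p_k$ of points of $V$. Its \emph{discrete ratio} is $\max_{j\le k}R(P_j)/\OPT_j$, and its \emph{continuous ratio} is $\max_{j\le k}R(P_j)/\OPT^*_j$. In the \emph{extension} version, the input includes the first few points of a run of \gon on $V$, and the list must begin with them.
\end{definition}

The discrete ratio never exceeds the continuous one. In both versions, \gon has continuous ratio at most $2$ (see Lemma~\ref{lem:valid}).

\subsection{Parallel algorithms}

In a MapReduce round, each of $m$ machines receives at most $c$ points, and may evaluate distances among them. The two-round algorithm \mrg of~\cite{MW} runs \gon on each part of a partition of $V$, and then on the union of the results. That union is within $2\,\OPT^*_k$ of every point, and the first $j$ final centers are within $2\,\OPT^*_j$ of every point of the union. So the argument that~\cite{MW} gives for $j=k$ shows that \mrg has continuous ratio at most $4$.

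Our lower bounds apply to a more generous model. An \emph{$r$-round algorithm} submits $r$ batches of distance queries, and then gives its output. Each batch may depend on random bits and on all earlier answers; computation and communication are free. A MapReduce round can be simulated by one batch of at most $mc^2$ queries. If the capacity is $c\le n^{1-\delta}$ and the total memory $mc$ is near-linear, this is far below $n^2$.

\subsection{Our contribution}

Our main result is a lower bound. Throughout, $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:cont}
Let $r\ge1$, and let $\theta\in(0,1)$ satisfy $\theta^2+\theta^{r+2}\ge1$. Let $k\ge2(r+2)^2$ and $n\ge Cr^5$. An $r$-round algorithm that, on every $n$-point metric, achieves continuous ratio less than $2/\theta$ with probability at least $1/2$ must make $\Omega(n^2/r^6)$ queries.
\end{theorem}

For instance, two rounds and $o(n^2)$ queries cannot give continuous ratio $2.54$, and $\lfloor\sqrt{k/2}\rfloor-2$ rounds and $o(n^2/k^3)$ queries cannot give continuous ratio $2$. For $0<\eps<1$, take $\theta=1-\eps/2$. Then $2/\theta>2+\eps$, and the hypothesis holds whenever $\theta^{r+2}\ge\eps$. So the theorem applies to ratio $2+\eps$ for all
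\[
r\le(2/\eps-1)\ln(1/\eps)-2 .
\]
As $\eps\to0$, this is tight, including the leading constant.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$ and $r=2+\lceil\ln(4/\eps)/\ln(1+\eps/2)\rceil$. There is an $r$-round MapReduce algorithm with continuous ratio at most $2+\eps$, also for the extension version. With probability at least $1-2/n$, it uses capacity $O(r\sqrt{nk\log n})$ and evaluates $O(r^2nk)$ distances in total.
\end{theorem}

A lower bound against the discrete optimum is harder to obtain, because the optimal centers are then available to the algorithm. We prove one for the extension version.

\begin{theorem}\label{thm:disc}
Let $r\ge1$, $k\ge(2r+5)2^{r+2}$ and $n\ge2^{Cr}$. An $r$-round algorithm for the extension version that, on every $n$-point input, achieves discrete ratio less than $2(3/2)^{1/(r+3)}$ with probability at least $1/2$ must make $n^2/2^{O(r)}$ queries.
\end{theorem}

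This excludes discrete ratio $2+0.8/(r+3)$. Table~\ref{tab} collects the bounds. We do not prove a lower bound for the discrete ratio when the algorithm chooses its own first centers.

\begin{table}[t]
\centering
\caption{Rounds for ratio $2+\eps$ with $o(n^2)$ queries, when $k$ is large in terms of $\eps$.}
\label{tab}
\medskip
\begin{tabular}{l|c|c}
Problem & Lower bound & Upper bound\\ \hline
Continuous ratio & $(2-o(1))\,\eps^{-1}\ln(1/\eps)$ & $(2+o(1))\,\eps^{-1}\ln(1/\eps)$\\
Discrete ratio, extension version & $\Omega(1/\eps)$ & $(2+o(1))\,\eps^{-1}\ln(1/\eps)$
\end{tabular}
\end{table}

\section{Related work}

\subsection{Approximations}

Ene et al.~\cite{EIM} gave a constant-round $10$-approximation for $k$-center. The two-round $4$-approximation is due to Malkomes et al.~\cite{Mal} and to McClintock and Wirth~\cite{MW}. Im and Moseley~\cite{IM} obtained factor $2$ in three rounds when the optimal value is known, and Haqi and Zarrabi-Zadeh~\cite{HZ} obtained factor $2+\eps$ without that knowledge. These last two results concern a single value of $k$. Ceccarello et al.~\cite{CPP} reach $2+\eps$ in two rounds, with memory exponential in the doubling dimension.

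Kozma~\cite{Koz} studies what incrementality costs in solution quality. Har-Peled and Mendel~\cite{HM} and Eppstein et al.~\cite{EHS} compute approximate versions of Gonzalez's ordering sequentially, the latter by building nets at geometrically decreasing radii. Our algorithm descends through scales in a similar way. It limits memory by sampling and then collecting violators, an idea of Clarkson~\cite{Cla} that appears in MapReduce as sample-and-prune~\cite{KMVV,IM}. It also uses the additive error of running \gon on a cover, as in~\cite{MW,Wil}.

\subsection{Lower bounds}

Chiplunkar et al.~\cite{CKR} show that factor $4$ is optimal for a restricted class of distributed algorithms, in which each machine sends some of its points to a coordinator. Black et al.~\cite{BMS} determine the deterministic trade-off between rounds and queries for learning a partition. Neither result bounds the rounds needed by general randomized algorithms for our problem.

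Hiding a layered structure that is revealed one layer per round is a standard technique~\cite{KUW,BS}, and Lemma~\ref{lem:hide} is an instance of it. We also use a folklore fact: rooks that dominate a board and miss a row must occupy every column. What is new is the pair of metrics in which the covering objective alone forces an algorithm through all the layers.

\section{Parallel incremental $k$-center}

\subsection{Description}

Fix $\alpha=1+\eps/2$. In a list $p_1,\ldots,p_{k+1}$, we call step $i\le k$ \emph{valid} if $R(P_i)\le\alpha\, d(p_{i+1},P_i)$. Algorithm~\ref{alg} keeps a small pool $Q$ on every machine. In each round it cuts the list at its first invalid step, completes it from the pool, and looks for points that the pool fails to represent.

Let $b=\sqrt{(2k+2)n\ln n}$. If $b>n$, we run \gon on a single machine. Otherwise we partition $V$ evenly into $V_1,\ldots,V_m$, where $m=\lceil n/b\rceil$. All reducers break ties in the same way, so they compute the same list.

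\begin{algorithm}
\caption{$\rep(V,k,\alpha,r)$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $P$ be the given run of \gon, or else a single arbitrary point.
\STATE Sample each point into $S$ independently, with probability $b/n$.
\STATE Let $Q$ consist of $S$, $P$, and any $k+1$ points.
\FOR{$r$ rounds, with reducer $t$ receiving $V_t$, $Q$ and $P$}
\STATE If some step $i$ has $R_Q(P_i)>\alpha\,d(p_{i+1},P_i)$, truncate $P$ to $P_i$ for the least such $i$.\label{ln:cut}
\STATE Extend $P$ to length $k+1$ by running \gon on $Q$.\label{ln:ext}
\STATE Report each $v\in V_t$ with $d(v,P_i)>R_Q(P_i)$ for some $i\le k$.
\STATE The mappers add all reported points to $Q$.
\ENDFOR
\RETURN $P_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation}

The following is Gonzalez's packing argument; the case $\alpha=1$ covers \gon itself.

\begin{lemma}\label{lem:valid}
If all $k$ steps are valid, the continuous ratio is at most $2\alpha$.
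\end{lemma}
\begin{proof}
For $i\le j$, we have $d(p_{i+1},P_i)\ge R(P_i)/\alpha\ge R(P_j)/\alpha$. So the points of $P_{j+1}$ are pairwise at least $R(P_j)/\alpha$ apart. In any partition into $j$ parts, two of them share a part.
\end{proof}

\subsection{Multi-round analysis}

\begin{lemma}\label{lem:rounds}
If $r\ge2$ and $\alpha^{r-2}(\alpha-1)\ge2$, then all steps are valid after round $r$.
\end{lemma}
\begin{proof}
Once the reported points have joined the pool, $R_Q(P_i)=R(P_i)$ for all $i\le k$. From round~2 on, line~\ref{ln:cut} therefore cuts exactly at the first invalid step. A list with no invalid step is never changed, and neither is the given run of \gon.

The list of round~1 is a run of \gon on the first pool. Let $\rho=d(p_{k+1},P_k)$ for this list. Its $k+1$ points stay in the pool and are pairwise at least $\rho$ apart. Moreover, every point farther than $\rho$ from $P_k$ is reported. So in every later round, each nonempty set $X$ of at most $k$ points satisfies
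\begin{equation}\label{eq:pool}
R_Q(X)\ge\rho/2\qquad\text{and}\qquad R(X)\le R_Q(X)+\rho .
\end{equation}

Suppose that the lists of rounds $2,\ldots,r$ all have invalid steps. Let $i$ be the first invalid step in round $\ell$, and let $u_\ell=d(p_{i+1},P_i)$. This step was made in line~\ref{ln:ext}, so $u_\ell=R_Q(P_i)$. By~\eqref{eq:pool}, $u_\ell\ge\rho/2$ and $\alpha u_\ell<u_\ell+\rho$.

Round $\ell+1$ keeps $P_i$, and its pool contains every point farther than $u_\ell$ from $P_i$. At the first invalid step of that round, some point is farther than $\alpha u_{\ell+1}$ from the current prefix. This point is not in the pool, whose points are all within $u_{\ell+1}$. Hence it is within $u_\ell$ of $P_i$, which gives $\alpha u_{\ell+1}<u_\ell$. Altogether,
\[
\frac\rho2\le u_r\le\frac{u_2}{\alpha^{r-2}}<\frac{\rho}{\alpha^{r-2}(\alpha-1)},
\]
contrary to the hypothesis.
\end{proof}

\subsection{Runtime analysis}

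\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The ratio follows from Lemmas~\ref{lem:valid} and~\ref{lem:rounds}. The set reported in a round is disjoint from $S$. It is determined by $p_1,\ldots,p_k$ together with $k$ points that attain the radii $R_Q(P_i)$. It thus belongs to a family of at most $n^{2k}$ sets that depends only on the metric. The probability that $S$ misses some member of size at least $b$ is at most $n^{2k}e^{-b^2/n}=n^{-2}$.

Since $b\le n$, we have $b\ge b^2/n\ge4\ln n$. By the Chernoff bound, $|S|>2b$ with probability at most $e^{-b/3}\le1/n$. Outside these two events, every reducer holds $O(rb)$ points and evaluates $O(krb)$ distances per round. Summing over $m$ reducers and $r$ rounds gives $O(r^2nk)$.
\end{proof}

\section{A lower bound for the continuous ratio}

Hiding one far point does not hinder a $k$-center algorithm, as any nearby point covers it just as well. Instead, we hide points that are unusually useful as centers. They are arranged in a sequence of rectangular boards. The budget forces the algorithm to take a hidden point from every column of one board. Unlike their neighbors, those points fail to cover the next board, and the argument repeats.

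\subsection{Hidden points}

Both of our constructions are \emph{needle families}, defined as follows. The set $V$ contains disjoint, publicly known subsets called \emph{haystacks}, each with a nonnegative integer \emph{level}. Haystacks of level $0$ are singletons, and all others have at least $h$ points. In each haystack, one \emph{needle} is chosen uniformly and independently. Every pair of points has a fixed default distance. The true distance may differ from it only for two needles whose levels differ by at most one, and it is then determined by their haystacks.

\begin{lemma}\label{lem:hide}
On a needle family, an $r$-round algorithm that makes at most $q$ queries has a needle of level $r+1$ among its first $k'$ outputs with probability at most $q/h^2+k'/h$.
\end{lemma}
\begin{proof}
Fix the random bits of the algorithm. We may assume that it respects its bounds on rounds and queries on every sequence of answers. Consider an \emph{ideal} run, in which round $t$ is answered as though the needles of level above $t$ were ordinary points. By induction, the queries of round $t$ in this run depend only on the needles of level below $t$.

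An ideal answer in round $t$ is wrong only if both points are needles, one has level above $t$, and their levels differ by at most one. The points then lie in two different haystacks of level at least $t$, whose needles are independent of the query. This has probability at most $1/h^2$ per query. So the real and ideal runs coincide except with probability $q/h^2$. The ideal output is independent of the needles of level $r+1$, so each of its points is such a needle with probability at most $1/h$.
\end{proof}

In particular, if $h\ge4k'$, finding such a needle with probability $1/2$ requires $q\ge h^2/4$.

\subsection{Description}

Set
\[
J=r+1,\qquad L=2J+3,\qquad N_j=2(J-j)+1\quad(0\le j\le J),\qquad\sigma=\theta^{J+1}.
\]
We partition $V$ into haystacks $H(l,j,i)$ of level $j$, for $1\le l\le L$, $0\le j\le J$ and $1\le i\le N_j$. The needle of $H(l,j,i)$ is $x(l,j,i)$. There are $M=L(J+1)^2$ haystacks, so we can take $h=\lfloor n/M\rfloor$.

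The \emph{site} $B(l,j)$ is $\bigcup_iH(l,j,i)$, and \emph{track} $l$ is $\bigcup_jB(l,j)$. \emph{Column} $(j,i)$ consists of the $L$ needles $x(l,j,i)$, one in each track.

For distinct points $v$ and $w$, let $u(v,w)=\sigma$ if they share a site. Otherwise let $u(v,w)=\theta^j$, where $j$ is the smaller of their levels. The distance $d$ equals $u$, except that $d(v,w)=\theta^{j+1}$ in two cases:
\begin{enumerate}
\item[(a)] $v$ and $w$ are in the same column of level $j$;
\item[(b)] $v\in B(l,j-1)$ and $w\in B(l,j)$, and they are not both needles.
\end{enumerate}
This is a needle family.

\begin{lemma}\label{lem:metric}
For every choice of needles, $d$ is a metric.
\end{lemma}
\begin{proof}
All distances are at least $\sigma$. Rules (a) and (b) reduce a distance by at most $1-\theta^2$, which is at most $\sigma$ by hypothesis. So $u-\sigma\le d\le u$.

In every triangle, the largest value of $u$ occurs at least twice. This is clear if the three points share a site. Otherwise, take a site of least level that meets the triangle; the two sides leaving it are the largest.

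Now take distinct $v,w,y$. By the above, we may assume $u(v,y)\ge u(v,w)$, exchanging $v$ and $w$ if needed. Then $d(v,w)\le u(v,y)\le d(v,y)+\sigma\le d(v,y)+d(y,w)$.
\end{proof}

\subsection{Approximation}

For $0\le j\le J$, let $k_j=Lj+N_j+1$. These numbers increase with $j$, and $k_J=2r^2+7r+7\le k$.

\begin{lemma}\label{lem:opt}
For $0\le j\le J$, we have $2\,\OPT^*_{k_j}\le\theta^{j+1}$.
\end{lemma}
\begin{proof}
Take as parts the $N_j$ columns of level $j$, and the set of all points of level above $j$. For $j=0$ these cover $V$. For $j\ge1$, add the $L(j-1)$ sites of level at most $j-2$. Also add, for each $l$, the union of $B(l,j-1)$ with the non-needles of $B(l,j)$. This gives at most $k_j$ parts, each of diameter at most $\theta^{j+1}$.
\end{proof}

\begin{lemma}\label{lem:force}
If a list has continuous ratio less than $2/\theta$, then for $0\le j\le J$, the prefix $P_{k_j}$ meets every column of level $j$.
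\end{lemma}
\begin{proof}
By Lemma~\ref{lem:opt}, every point is at distance less than $\theta^j$ from some center in $P_{k_j}$; we say that this center \emph{serves} it. Call a center \emph{stray} if it has level at least $j-1$ and is not a needle of level $j-1$. From the definition of $d$:
\begin{enumerate}
\item[(i)] a point of level $a\le j-2$ is at distance at least $\theta^{a+2}\ge\theta^j$ from every other site, so it is served from its own site;
\item[(ii)] the needle $x(l,j,i)$ is served either from its own column, or by a stray center in track $l$.
\end{enumerate}
For (ii), a point in another track and outside the column is at distance at least $\theta^j$. In track $l$, the points of level at most $j-2$ and the needles of level $j-1$ are at distance at least $\theta^{j-1}$.

We proceed by induction on $j$, and count the stray centers. For $j=0$, there are at most $k_0=L-1$. For $j\ge1$, at least $L(j-1)$ centers have level at most $j-2$, by~(i). By the induction hypothesis, at least $N_{j-1}=N_j+2$ are needles of level $j-1$. So the number of stray centers is at most
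\[
k_j-L(j-1)-(N_j+2)=L-1 .
\]
In both cases, some track has no stray center. Applying (ii) to its $N_j$ needles of level $j$ gives a center in every column.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
By Lemma~\ref{lem:force}, a successful list has a needle of level $J=r+1$ among its first $k_J$ points. As $M=O(r^3)$ and $k_J=O(r^2)$, the assumption $n\ge Cr^5$ gives $h\ge4k_J$. By Lemma~\ref{lem:hide}, $q\ge h^2/4=\Omega(n^2/r^6)$.
\end{proof}

\section{Revisiting the discrete ratio}

Every optimal cluster now needs a center in $V$. A visible point that was close to all of a haystack except its needle would give the needle away. We therefore hide such centers in haystacks of their own. The remaining optimal centers are visible, but they lie in clusters that already contain a given center, so choosing them uses up the budget.

\subsection{Description}

Set
\[
J=r+2,\qquad L=2^J,\qquad N_j=L-2^j\quad(0\le j\le J),\qquad\lambda_j=(3/2)^{(J-j)/(J+1)}\quad(-1\le j\le J).
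\]
Thus $3/2=\lambda_{-1}>\lambda_0>\cdots>\lambda_J=1$. For $1\le l\le L$, \emph{track} $l$ consists of:
\begin{itemize}
\item a given center $o_l$, and \emph{hubs} $s(l,0),\ldots,s(l,J)$, none of which has a level;
\item haystacks $H(l,j,i)$ of level $j$, with needles $x(l,j,i)$, for $0\le j<J$ and $1\le i\le N_j$;
\item haystacks $G(l,j)$ of level $j$, with needles $g(l,j)$, for $1\le j\le J$;
\item a point $w_l$, which is in no haystack and to which we assign level $J$.
\end{itemize}
The points of the sets $H(l,j,i)$, and the points $w_l$, are \emph{plain}. As before, column $(j,i)$ consists of the needles $x(l,j,i)$. Each column has a \emph{gadget} outside the tracks. It consists of a given center $o_{j,i}$, a point $f_{j,i}$, and a haystack $D(j,i)$ of level $j$ with needle $z(j,i)$.

The following pairs are \emph{short}.
\begin{enumerate}
\item[(S1)] The hub $s(l,j)$ is at distance $\lambda_j$ from $o_l$, and from every point of track $l$ of level above $j$. Two hubs of one track are at distance $1$.
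\item[(S2)] A point of $G(l,j)$ is at distance $1$ from every other point of track $l$ of level $j$. The pairs $\{g(l,j),x(l,j,i)\}$ are excepted.
\item[(S3)] The needle $x(l,j,i)$ is at distance $1$ from $g(l,j+1)$ and from $z(j,i)$.
\item[(S4)] The point $f_{j,i}$ is at distance $1$ from the rest of its gadget.
\end{enumerate}
The following pairs are \emph{long}.
\begin{enumerate}
\item[(L1)] Two given centers are at distance $3$.
\item[(L2)] A plain point is at distance $3$ from every point outside its track. Pairs within one column are excepted, as are pairs between $H(l,j,i)$ and $D(j,i)\cup\{f_{j,i}\}$.
\item[(L3)] A plain point of track $l$ and level $j$ is at distance $2\lambda_{j-1}$ from $o_l$, and from the plain points of track $l$ of level at most $j-2$. If it is a needle, it is also at this distance from every needle $x(l,j-1,i)$.
\end{enumerate}
All other pairs are at distance $2$. This is a needle family. There are $O(L^2J)$ haystacks and other points, so we can take $h=n/2^{O(r)}$.

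\begin{lemma}\label{lem:metric2}
For every choice of needles, these distances form a metric. The given centers, in any order, are the start of a run of \gon.
\end{lemma}
\begin{proof}
All distances lie in $[1,3]$, and only short pairs have distance below $2$. The triangle inequality can therefore fail only for a long pair with a common short neighbor.

The short neighbors of $o_l$ are the hubs of its track, and that of $o_{j,i}$ is $f_{j,i}$. So the pairs in (L1) have none in common.

Let $v$ be a plain point of track $l$ and level $j$. If $v$ is not a needle, its short neighbors are $G(l,j)$ and the hubs $s(l,a)$ with $a<j$. If $v=x(l,j,i)$, it loses $g(l,j)$ from this list, and gains $g(l,j+1)$ and $z(j,i)$. Of all these points, only $z(j,i)$ has short neighbors outside track $l$. They are $f_{j,i}$ and members of column $(j,i)$, which (L2) excepts.

Now let $v$ and $w$ form a pair in (L3), where $w$ is $o_l$ or has the lower level. A path through a hub $s(l,a)$ with $a<j$ has length $2\lambda_a\ge2\lambda_{j-1}$. The only other possible common neighbor is $g(l,j)$. That requires $w$ to be a needle of level $j-1$ and $v$ to be a non-needle, and such a pair is not long.

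Finally, the given centers are pairwise at distance $3$, the diameter of the space. So each is a farthest point from its predecessors.
\end{proof}

\subsection{Approximation}

Let $K=L+\sum_{j<J}N_j$ be the number of given centers, and now let $k_j=K+Lj+N_j$. These numbers increase with $j$, and $k_J\le(2J+1)L\le k$.

\begin{lemma}\label{lem:opt2}
For $0\le j\le J$, we have $\OPT_{k_j}\le\lambda_j$.
\end{lemma}
\begin{proof}
Take the $L$ hubs $s(l,j)$ and all the points $f_{a,i}$. These $K$ centers cover the given centers, the hubs, the gadgets, and all track points of level above $j$. Add the $Lj$ needles $g(l,a)$ with $1\le a\le j$. By (S2) and (S3), they cover the track points of level at most $j$, apart from the columns of level $j$. The $N_j$ needles $z(j,i)$ cover those columns.
\end{proof}

\begin{lemma}\label{lem:force2}
If a list begins with the given centers and has discrete ratio less than $2(3/2)^{1/(J+1)}$, then $P_{k_J}$ contains a needle of level $J-1$.
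\end{lemma}
\begin{proof}
By Lemma~\ref{lem:opt2}, $R(P_{k_j})<2\lambda_{j-1}\le3$ for $0\le j\le J$. Let $E(j,i)$ be the union of column $(j,i)$, $D(j,i)$ and $\{f_{j,i}\}$. These sets are disjoint, and contain no given center. We show by induction on $j<J$ that $P_{k_j}$ meets every $E(j,i)$.

Let $0\le j\le J$, and assume the claim for all levels below $j$. In $P_{k_j}$, mark the given centers, and one center in each $E(a,i)$ with $a<j$. The number of unmarked centers is at most
\[
Lj+N_j-\sum_{a<j}N_a=N_j+\sum_{a<j}2^a=L-1 .
\]
So some track $l$ contains only marked centers. These are $o_l$, and possibly some needles $x(l,a,i)$ with $a<j$.

Suppose $j<J$. By (L3), all of these centers are at distance $2\lambda_{j-1}$ from each $x(l,j,i)$. The center nearest to $x(l,j,i)$ is therefore outside the track, and by (L2) it is in $E(j,i)$. This completes the induction.

For $j=J$, consider $w_l$. It is at distance at least $2\lambda_{J-1}$ from every point outside the track, from $o_l$, and from every $x(l,a,i)$ with $a\le J-2$. So its nearest center is a needle $x(l,J-1,i)$.
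\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
By Lemma~\ref{lem:metric2}, the construction is a legal input for the extension version, and the given centers do not depend on the needles. By Lemma~\ref{lem:force2}, a successful list has a needle of level $J-1=r+1$ among its first $k_J$ points. Since $n\ge2^{Cr}$, we have $h\ge4k_J$. Lemma~\ref{lem:hide} gives $q\ge h^2/4=n^2/2^{O(r)}$.
\end{proof}

\section{Conclusion}

Two rounds of \mrg preserve the guarantee of \gon up to a factor of two. With a distance oracle and subquadratic work, no number of rounds independent of $k$ preserves it exactly. For large $k$, the best continuous ratio in $r$ rounds is $2+\Theta((\log r)/r)$, and it is attained by repeatedly repairing a run of \gon on a small pool.

\subsection*{Future work}

The main open case is the discrete ratio with a free choice of first centers. Our second construction does not settle it: without the given centers, an algorithm could begin with the hubs. For continuous ratio exactly $2$, the number of rounds lies between $\Omega(\sqrt k)$ and $O(k)$. Finally, our lower bounds say nothing about algorithms that can read the coordinates of Euclidean points.

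\begin{thebibliography}{99}\small
\bibitem{BS} E.~Balkanski and Y.~Singer, The adaptive complexity of maximizing a submodular function, STOC 2018.
\bibitem{BMS} H.~Black, A.~Mazumdar, and B.~Saha, Learning partitions with optimal query and round complexities, arXiv:2505.05009, 2025.
\bibitem{CPP} M.~Ceccarello, A.~Pietracaprina, and G.~Pucci, Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially, arXiv:1802.09205, 2018.
\bibitem{CKR} A.~Chiplunkar, S.~Kale, and S.~Natarajan Ramamoorthy, How to solve fair $k$-center in massive data models, arXiv:2002.07682, 2020.
\bibitem{Cla} K.~L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J.~ACM 42 (1995).
\bibitem{EIM} A.~Ene, S.~Im, and B.~Moseley, Fast clustering using MapReduce, KDD 2011.
\bibitem{EHS} D.~Eppstein, S.~Har-Peled, and A.~Sidiropoulos, Approximate greedy clustering and distance selection for graph metrics, arXiv:1507.01555, 2015.
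\bibitem{Gon} T.~F. Gonzalez, Clustering to minimize the maximum intercluster distance, Theoret. Comput. Sci. 38 (1985).
\bibitem{HZ} A.~Haqi and H.~Zarrabi-Zadeh, Almost optimal massively parallel algorithms for $k$-center clustering and diversity maximization, SPAA 2023.
\bibitem{HM} S.~Har-Peled and M.~Mendel, Fast construction of nets in low-dimensional metrics and their applications, SIAM J. Comput. 35 (2006).
\bibitem{IM} S.~Im and B.~Moseley, Brief announcement: Fast and better distributed MapReduce algorithms for $k$-center clustering, SPAA 2015.
\bibitem{KUW} R.~M. Karp, E.~Upfal, and A.~Wigderson, The complexity of parallel search, J. Comput. System Sci. 36 (1988).
\bibitem{Koz} L.~Kozma, The price of incrementality in $k$-center clustering, arXiv:2606.08713, 2026.
\bibitem{KMVV} R.~Kumar, B.~Moseley, S.~Vassilvitskii, and A.~Vattani, Fast greedy algorithms in MapReduce and streaming, SPAA 2013.
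\bibitem{Mal} G.~Malkomes, M.~J. Kusner, W.~Chen, K.~Q. Weinberger, and B.~Moseley, Fast distributed $k$-center clustering with outliers on massive data, NIPS 2015.
\bibitem{MW} J.~McClintock and A.~Wirth, Efficient parallel algorithms for $k$-center clustering, arXiv:1604.03228, 2016.
\bibitem{Wil} J.~R. Wilson, Approximating $k$-center via farthest-first on $\delta$-covers, arXiv:2603.13184, 2026.
\end{thebibliography}

\end{document}
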